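# On the Exact Conditional Mutual Information of Learning Geometric Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the conditional mutual information of an accurate classifier can be made. The answer holds for every hypothesis class definable in an o-minimal structure, which includes halfspaces, polynomial threshold functions, and fixed neural network architectures with the usual activations. Let $k$ be the largest number of independent thresholds that the class contains. The least information compatible with excess risk $\epsilon$ is exactly $(1-2\epsilon)k$ bits. This value is the same for the individual-sample, full-dataset, and random-subset measures, and for realizable and agnostic learning. The converse applies to all algorithms and all sample sizes. For achievability, we show that a pruned Gibbs algorithm learns properly with $k+o(1)$ bits and polynomially many samples. For example, halfspaces in $\mathbb R^m$ cost exactly $m$ bits, and $s$-sparse halfspaces cost $s$ bits in any ambient dimension.

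## I. Introduction

A learning algorithm is a conditional distribution $P_{W|S}$ that turns a *dataset* $S=(Z_1,\dots,Z_N)$, drawn i.i.d. from an unknown distribution $P$, into a *hypothesis* $W$. In binary classification, $Z_i=(X_i,Y_i)\in\mathcal X\times\{0,1\}$, and a hypothesis $w$ has *population risk* $L_P(w)\triangleq P\{(x,y):w(x)\ne y\}$. Given a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, the *excess risk* of the algorithm is
$$\mathbb E[L_P(W)]-\inf_{h\in\mathcal H}L_P(h).$$
The algorithm is *proper* if it always returns a member of $\mathcal H$, and $P$ is *realizable* if some member has zero risk.

An algorithm generalizes when its output carries little information about its input [2], [3]. To measure this information, Steinke and Zakynthinou [4] draw a super-sample $\tilde S=(\tilde Z_1,\dots,\tilde Z_{2N})$ and independent fair bits $U=(U_1,\dots,U_N)$, and train on $Z_i=\tilde Z_{i+U_iN}$. Building on [4] and [5], Rodríguez-Gálvez et al. [1] added an individual-sample measure to this setting and established the ordering
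$$\underbrace{\sum_i I(W;U_i|\tilde Z_i,\tilde Z_{i+N})}_{I_1}\le\underbrace{\sum_i I(W;U_i|\tilde S)}_{I_2}\le\underbrace{I(W;U|\tilde S)}_{I_3}\le\underbrace{\sum_i I(W;U_i|\tilde S,U^{-i})}_{I_4},\tag{1}$$
where $U^{-i}$ omits $U_i$. Each of these *conditional mutual informations* (CMIs), in bits, bounds the expected generalization error by $\sqrt{2\ln 2\cdot I_a/N}$.

The limit of this line of refinements is set by the information that the learning problem itself requires. We therefore study
$$\mathsf C_a(\mathcal H,\epsilon)\triangleq\inf\ \sup_P I_a,\qquad a\in\{1,2,3,4\},$$
where the infimum ranges over all $N$ and all algorithms whose excess risk is at most $\epsilon$ for every $P$.

Several upper bounds are known. A class of VC dimension $d$ has an empirical risk minimizer with CMI $O(d\log N)$ [4]. In the realizable case, a stable compression scheme of size $s$ has CMI at most $2s$ bits, which gives $2(m+1)$ bits for halfspaces in $\mathbb R^m$ [6]. Recent work on VC classes [7] concerns the smaller *evaluated* CMI, which observes only the losses on the super-sample.

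In the other direction, thresholds cannot be learned privately [8] or with a bounded PAC-Bayes divergence [9]. Order-wise lower bounds on the CMI and on the number of traceable samples are known for convex problems [10]–[12]. These results do not identify the quantity that governs $\mathsf C_a$.

In this work, we show that for geometric classes this quantity is the *threshold rank* $\mathrm{tr}(\mathcal H)$. It is the largest $k$ such that, for every $M$, there are points $x_{j,t}$, with $j\in[k]$ and $t\in[M]$, and hypotheses $h_a\in\mathcal H$, with $a\in[M]^k$, satisfying
$$h_a(x_{j,t})=\mathbb 1\{t\le a_j\}.\tag{2}$$
This is a version, for a single class, of the op-dimension from model theory [13]. Our contributions are the following.

(i) For every class, we prove $\mathsf C_1\ge(1-2\epsilon)\,\mathrm{tr}(\mathcal H)$ (Proposition 1). For countable classes, we give an upper bound of the same form with a second rank (Proposition 2).

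(ii) For every definable class, we construct a proper algorithm with excess risk $O(N^{-c})$ and $I_4\le\mathrm{tr}(\mathcal H)+O(N^{-c})$ (Proposition 3).

(iii) We conclude that $\mathsf C_a=(1-2\epsilon)\,\mathrm{tr}(\mathcal H)$ for all definable classes and all four measures (Theorem 1), and we evaluate this formula for standard classes (Corollary 1).

## II. Preliminaries

### 1) Notation

We write $[n]=\{1,\dots,n\}$ and denote the binary entropy by $H_{\mathrm b}$. Information is measured in bits. Hypotheses lie in a standard Borel space on which $(w,x)\mapsto w(x)$ is jointly measurable.

We use Ramsey's theorem in its product form [14]. Given $r,s,q$ and a number of colors, there is a $Q$ such that every coloring of $\binom{[Q]}{s}^r$ is constant on some $\prod_j\binom{Q_j}{s}$ with all $|Q_j|=q$.

### 2) Definable classes

Fix an o-minimal expansion of the real field [15]. This is a collection of *definable* subsets of the spaces $\mathbb R^m$ that contains the semialgebraic sets, is closed under Boolean operations, products, and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. A *definable family* is the collection of fibers of a definable set.

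A nonempty class $\mathcal H=\{h_\theta:\theta\in\Theta\}$ is definable if $\Theta$, $\mathcal X$, and $\{(\theta,x):h_\theta(x)=1\}$ are. By Wilkie's theorem [16], this covers every classifier computed with a fixed finite number of arithmetic operations, comparisons, exponentials, and logarithms. After a definable reparametrization we may take $\Theta$ to be bounded, and we write $p=\dim\Theta$. The *version space* of a labeled sample is the set of parameters that classify it correctly.

We rely on the following standard facts.

- **(F1)** Definable sets decompose into finitely many connected $C^1$ cells, compatibly with finitely many given definable sets, and so that finitely many given definable maps are $C^1$ on each cell. The decomposition is uniform over definable families [15, Chs. 3 and 7].
- **(F2)** Dimension is definable in families, and $\dim(A\cup B)=\max(\dim A,\dim B)$. For nonempty $A$, $\dim(\bar A\setminus A)<\dim A$, and a definable map on $A$ has only finitely many fibers of dimension $\dim A$ [15, Ch. 4].
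- **(F3)** Representatives of a definable equivalence relation can be chosen definably and uniformly in parameters [15, Ch. 6].
- **(F4)** A nonempty bounded definable set of dimension $\rho$ has finite, positive $\rho$-dimensional Hausdorff measure [17]. We call its normalization the *uniform distribution* on the set.
- **(F5)** A definable class realizes $O(n^p)$ labelings of $n$ points [18]. In particular, its VC dimension $d$ is finite.

### 3) An auxiliary lemma

Both ends of (1) can be controlled through membership inference. The first part below is close in spirit to the tracing arguments of [10]. The second uses posterior membership probabilities, which also appear in [1] and [5].

**Lemma 1.**

*(i) Let $D$ be a measurable set of hypothesis–sample pairs whose sections satisfy $P(D_w)\le\xi\le1/2$ for all $w$. Then*
$$I_1\ge\mathbb E\,\#\{i:Z_i\in D_W\}-N\big(\xi+H_{\mathrm b}(\xi)\big).$$

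*(ii) Suppose that the algorithm draws indices $J=(J_1,\dots,J_n)$ independently of the data and uses only $Z_{J_1},\dots,Z_{J_n}$. Let $B$ be a random variable such that $J$ and $W$ are conditionally independent given $(S,B)$, and let $\pi_i=\mathbb P(i\in J\,|\,S,B)$. Then*
$$I_4\le\mathbb E\sum_{i=1}^N\pi_i^2 .$$

Complete proofs of this and the following results are in the Appendix.

## III. Bounds for General Classes

### A. Non-achievable information values

**Proposition 1.** *Suppose that $\mathrm{tr}(\mathcal H)\ge k\ge1$. For every algorithm and every $\xi>0$, there are a realizable $P$ and sets $D_w$ with $P(D_w)\le\xi$ such that*
$$\mathbb E\,\#\{i:Z_i\in D_W\}\ge k\big(1-2\,\mathbb E[L_P(W)]\big)-\xi.\tag{3}$$
*Consequently, $\mathsf C_1(\mathcal H,\epsilon)\ge(1-2\epsilon)k$, even if only realizable distributions are considered.*

*Sketch of the proof.* As in [8] and [9], we pass to points on which the average prediction is nearly constant between consecutive samples. Accuracy forces it to fall by $1-2\epsilon$ on average over the $k$ thresholds, and it can fall only at training points. A truncated Hilbert transform of a single draw of $W$ detects these falls with no loss in the constant. By Parseval's identity, it flags very few other points. ∎

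**Remark 1.** An $(\varepsilon_0,\delta)$-differentially private algorithm satisfies $\mathbb P(Z_i\in D_W)\le e^{\varepsilon_0}\xi+\delta$. Thus (3) also shows that excess risk $\epsilon$ requires $\delta\ge(1-2\epsilon)k/N$, for every finite $\varepsilon_0$.

### B. Achievable information values

Thresholds are one of two mechanisms by which a hypothesis can single out a training point. The following definition covers both.

An *$r$-grid of size $q$* consists of points $x_{j,t}$, with $j\in[r]$ and $t\in[q]$, and non-constant triples $(\alpha_j,y_j,\beta_j)\in\{0,1\}^3$. For every $a\in[q]^r$, some hypothesis must satisfy, for all $j$ and $t$,
$$h(x_{j,t})=\begin{cases}\alpha_j,&t<a_j,\\ y_j,&t=a_j,\\ \beta_j,&t>a_j.\end{cases}\tag{4}$$
Direction $j$ is a *threshold* if $\alpha_j\neq\beta_j$, and a *spike* otherwise. Restricting the indices in each direction gives another grid.

The *grid rank* $\mathrm{gr}(\mathcal H)$ is the largest $r$ for which there are $r$-grids of every size. It is an analogue of the dp-rank; see [13]. A grid of size 3 shatters its $r$ middle points, so $\mathrm{tr}\le\mathrm{gr}\le d$.

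The next lemma shows that selecting the first consistent hypothesis, in any fixed order, can reveal $r$ samples only by means of an $r$-grid.

**Lemma 2.** *For all $r\ge1$ and $q\ge2$, there are $C,c>0$ with the following property. Let $\mathcal B\subseteq\{0,1\}^{[N]}$ be linearly ordered and have no $r$-grid of size $q$. Fix $y\in\{0,1\}^r$ and sets $D_b\subseteq[N]$ with $|D_b|\le\Delta$. For $i\in[N]^r$, let $\Phi(i)$ be the first $b\in\mathcal B$ with $b(i_j)=y_j$ for all $j$. Then, for uniformly random $i$,*
$$\mathbb P\big(\Phi(i)\text{ exists and }i_1,\dots,i_r\in D_{\Phi(i)}\big)\le C(\Delta/N)^{c}.$$

**Proposition 2.** *If $\mathcal H$ is countable and has finite VC dimension, then $\mathsf C_4(\mathcal H,\epsilon)\le(1-2\epsilon)\,\mathrm{gr}(\mathcal H)$ for $0<\epsilon\le1/2$.*

*Sketch of the proof.* We run an empirical risk minimizer with ordered tie-breaking, as in [4], on a small random subsample, and apply Lemmas 1 and 2. ∎

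The two ranks can be far apart. Indicators of $s$-point subsets of an infinite domain have threshold rank 0 and grid rank $s$. To close the gap, we need an algorithm that never spends information on spikes.

## IV. Exact Values for Definable Classes

### A. The pruned Gibbs algorithm

Let $\mathcal H$ be definable, $k=\mathrm{tr}(\mathcal H)$, and $r=k+1$. Given $S$ and an integer $n\ge r$, the algorithm proceeds as follows.

1. Draw $J_1,\dots,J_n$ independently and uniformly from $[N]$.
2. Among the labelings of $X_{J_1},\dots,X_{J_n}$ realized by $\mathcal H$, let $\hat y$ be the lexicographically first one with the fewest mistakes.
3. For $E\subseteq[n]$, let $V(E)$ be the version space of $\{(X_{J_t},\hat y_t):t\notin E\}$. Start from $E=\emptyset$. While some $r$-element set $K\subseteq[n]$ satisfies $\dim V(E\cup K)>\dim V(E)$, add the first such $K$ to $E$.
4. Output a parameter $W$ drawn uniformly from $V(E)$.

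The result is a Borel kernel by (F1), (F4), the area formula, and Fubini's theorem.

Step 4 is the classical Gibbs rule [19], and subsampling is used to limit information in [20]. Step 3 deletes at most $pr$ points, after which no $r$ points are responsible for the dimension of the version space. It resembles the stabilization of the Littlestone dimension in private learning [21], [22].

### B. The accuracy–information trade-off

The Gibbs rule ignores lower-dimensional sets of parameters. Accordingly, we call a grid *fat* in a nonempty set $Y\subseteq\Theta$ if, for every $a$, the parameters in $Y$ satisfying (4) form a set of dimension $\dim Y$. Our main geometric result is that fat grids are controlled by the threshold rank.

**Lemma 3.** *Let $\mathcal H$ be definable with threshold rank $k$, and let $\mathcal Y$ be a definable family of subsets of $\Theta$. There is a $q\ge2$ such that no $(k+1)$-grid of size $q$ is fat in a member of $\mathcal Y$.*

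*Sketch of the proof.* We replace the points in one direction by points on a definable curve. As a point travels along the curve, its decision boundary sweeps through every parameter region determined by the other directions. A short arc therefore yields a threshold that is independent of those directions. Repeating this gives $k+1$ independent thresholds. ∎

Version spaces become more complicated as $n$ grows. The next lemma reduces them to a single family.

**Lemma 4.** *There is a definable family $\mathcal Y$, depending only on $\mathcal H$, such that every nonempty version space $V$ of at most $n$ points is covered by at most $(n+1)^p$ members of $\mathcal Y$, each of dimension at most $\dim V$.*

**Proposition 3.** *For every definable class $\mathcal H$, there are $C,c>0$ and a choice of $n=n(N)$ such that, for every $P$, the pruned Gibbs algorithm satisfies*
$$\mathbb E[L_P(W)]-\inf_{h\in\mathcal H}L_P(h)\le CN^{-c}\qquad\text{and}\qquad I_4\le\mathrm{tr}(\mathcal H)+CN^{-c}.$$

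*Sketch of the proof.* Uniform sampling can be implemented by taking the first consistent labeling of $S$ in a random order. By Lemma 2, revealing $k+1$ samples then requires a $(k+1)$-grid. Pruning and Lemma 4 make this grid fat in a member of $\mathcal Y$, which Lemma 3 forbids. ∎

**Theorem 1.** *For every definable class $\mathcal H$ and every $0<\epsilon\le1/2$,*
$$\mathsf C_1(\mathcal H,\epsilon)=\mathsf C_2(\mathcal H,\epsilon)=\mathsf C_3(\mathcal H,\epsilon)=\mathsf C_4(\mathcal H,\epsilon)=(1-2\epsilon)\,\mathrm{tr}(\mathcal H).$$
*The same holds if only realizable distributions are considered. If only proper algorithms are allowed, all four values tend to $\mathrm{tr}(\mathcal H)$ as $\epsilon\to0$.*

*Proof.* The lower bounds follow from Proposition 1 and (1). For the upper bounds, fix $0<\gamma<\epsilon$. Proposition 3 gives a proper algorithm with excess risk at most $\gamma$ and $I_4\le k+\gamma$, which proves the last claim.

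Now, with probability $2(\epsilon-\gamma)$, ignore the data and output a constant classifier chosen by a fair coin. This classifier has expected risk $1/2$, so the overall excess risk is at most $\epsilon$. Mutual information is convex in the channel, hence $I_4\le(1-2\epsilon+2\gamma)(k+\gamma)$. Let $\gamma\to0$. ∎

### C. Examples

**Corollary 1.** *Every definable class has $\mathrm{tr}(\mathcal H)\le\dim\Theta$. For the following classes on $\mathbb R^m$, $\mathsf C_a(\mathcal H,\epsilon)=(1-2\epsilon)k$ with the stated $k$.*

| Class | $k$ |
|---|---|
| Halfspaces | $m$ |
| Halfspaces depending on at most $s\le m$ coordinates | $s$ |
| Intersections of $s$ halfspaces, $m\ge2$ | $sm$ |
| Polynomial thresholds of degree at most $D$ | $\binom{m+D}{D}-1$ |
| Zero sets of polynomials of degree at most $D$ | $0$ |

**Remark 2.** These values can be much smaller than the VC dimension, which is $\Theta(sm\log s)$ for intersections of $s$ halfspaces when $m\ge4$ [23]. Likewise, a ReLU, sigmoid, or softmax network with $p$ weights costs at most $p$ bits at any depth. By comparison, ReLU networks of depth $L$ can have VC dimension $\Omega(pL\log(p/L))$ [24].

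## V. Discussion

We found the exact trade-off between accuracy and conditional mutual information for definable classes: at vanishing error, each independent threshold costs one bit, and nothing else has to be revealed. The converse holds for the smallest measure in (1), while a proper Gibbs algorithm attains it for the largest.

Two questions remain open. First, our sample size is polynomial in $1/\epsilon$, but its exponent depends on the class and comes from Ramsey's theorem. We do not determine the trade-off at the minimax sample size. Second, for arbitrary countable VC classes, Propositions 1 and 2 give the exact value only when the two ranks agree.

## References

[1] B. Rodríguez-Gálvez, G. Bassi, R. Thobaben, and M. Skoglund, "On random subset generalization error bounds and the stochastic gradient Langevin dynamics algorithm," arXiv:2010.10994, 2020.

[2] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NeurIPS*, 2017.

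[3] Y. Bu, S. Zou, and V. V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[4] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," *COLT*, 2020.

[5] M. Haghifam, J. Negrea, A. Khisti, D. M. Roy, and G. K. Dziugaite, "Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms," *NeurIPS*, 2020.

[6] M. Haghifam, G. K. Dziugaite, S. Moran, and D. M. Roy, "Towards a unified information-theoretic framework for generalization," *NeurIPS*, 2021.

[7] S. Hanneke and J. Wang, "The optimal information complexity of VC learning," arXiv:2610.10600, 2026.

[8] N. Alon, R. Livni, M. Malliaris, and S. Moran, "Private PAC learning implies finite Littlestone dimension," *STOC*, 2019.

[9] R. Livni and S. Moran, "A limitation of the PAC-Bayes framework," *NeurIPS*, 2020.

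[10] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy, "Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing," *ICML*, 2024.

[11] S. Voitovych, M. Haghifam, I. Attias, G. K. Dziugaite, R. Livni, and D. M. Roy, "On traceability in $\ell_p$ stochastic convex optimization," arXiv:2502.17384, 2025.

[12] H. Yueksel, "An accuracy–information tradeoff for loss-difference conditional mutual information," arXiv:2610.09206, 2026.

[13] V. Guingona and C. D. Hill, "On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension," *Ann. Pure Appl. Logic*, 2015.

[14] R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey Theory*, 2nd ed. Wiley, 1990.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[16] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, 1996.

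[17] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[18] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, and S. Starchenko, "Vapnik–Chervonenkis density in some theories without the independence property, I," *Trans. Amer. Math. Soc.*, 2016.

[19] D. Haussler, M. Kearns, and R. E. Schapire, "Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension," *Machine Learning*, 1994.

[20] G. Blanc, "Subsampling suffices for adaptive data analysis," *STOC*, 2023.

[21] M. Bun, R. Livni, and S. Moran, "An equivalence between private classification and online prediction," *FOCS*, 2020.

[22] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi, "Sample-efficient proper PAC learning with approximate differential privacy," *STOC*, 2021.

[23] M. Csikós, N. H. Mustafa, and A. Kupavskii, "Tight lower bounds on the VC-dimension of geometric set systems," *J. Mach. Learn. Res.*, 2019.

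[24] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.*, 2019.

[25] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, 1964.

## Appendix

### A. Proof of Lemma 1

(i) If exactly one of $\tilde Z_i,\tilde Z_{i+N}$ lies in $D_W$, let $\hat U_i$ be the bit that selects it. Otherwise, let $\hat U_i$ be an erasure. The unused sample is independent of $W$, so it lies in $D_W$ with probability at most $\xi$. Hence a wrong guess has probability at most $\xi$, and an erasure has probability at most $1-\mathbb P(Z_i\in D_W)+\xi$. Revealing whether the guess is wrong gives
$$H(U_i|\hat U_i)\le H_{\mathrm b}(\xi)+1-\mathbb P(Z_i\in D_W)+\xi.$$
The claim follows by summing $I(W;U_i|\tilde Z_i,\tilde Z_{i+N})\ge1-H(U_i|\hat U_i)$ over $i$.

(ii) Fix $i$, $\tilde S$, and $U^{-i}$. With respect to a common dominating measure, write the density of $W$ given $U_i=u$ as $f_u=g+g_u$. Here $g$ is the contribution of the event $i\notin J$, which does not depend on $u$. Since $1-H_{\mathrm b}(t)\le(2t-1)^2$, the mutual information between $W$ and $U_i$ is
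$$\int\frac{f_0+f_1}{2}\Big(1-H_{\mathrm b}\Big(\frac{f_0}{f_0+f_1}\Big)\Big)\le\frac12\int\frac{(g_0-g_1)^2}{f_0+f_1}\le\frac12\int\Big(\frac{g_0^2}{f_0}+\frac{g_1^2}{f_1}\Big).$$
The average of the right-hand side over $(\tilde S,U^{-i})$ is $\mathbb E[\mathbb P(i\in J|S,W)^2]$. Finally, $\mathbb P(i\in J|S,W)=\mathbb E[\pi_i|S,W]$, so Jensen's inequality completes the proof. ∎

### B. Proof of Proposition 1

Fix $\gamma>0$, an integer $R\ge1$, and an even $M>N$.

*A homogeneous configuration.* Start from a configuration (2) of very large length $M'$. Given $N+1$ indices in $[M']$, one can form a dataset $s$ and a test point $x$ by assigning a block $j$ to each index, designating one index as the test point, and ordering and labeling the others. Listing the indices in increasing order, there are finitely many such recipes, and their number does not depend on $M'$.

Color each $(N+1)$-set by the list of values $\lfloor\mathbb P(W(x)=1|S=s)/\gamma\rfloor$ over all recipes. For large $M'$, Ramsey's theorem gives a homogeneous set of size $kM$. Split it into $k$ consecutive groups of size $M$. In block $j$, retain only the points indexed by group $j$, and rename them $x_{j,1},\dots,x_{j,M}$. Let $P$ be uniform on these points, with labels $\mathbb 1\{t\le M/2\}$. This distribution is realizable.

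*The test.* Put $w_j(t)=w(x_{j,t})$ for $t\in[M]$, and $w_j(t)=0$ for other integers. With $\Lambda=\sum_{u\le R}1/u$, define
$$\phi_w(j,t)=\frac1\Lambda\sum_{u=1}^R\frac{w_j(t-u)-w_j(t+u)}{u}\in[-1,1].$$
The classical bound $|\sum_{u\le R}\sin(u\omega)/u|\le2$ and Parseval's identity give $\sum_t\phi_w(j,t)^2\le16M/\Lambda^2$. Therefore, the set $D_w$ of labeled points with $\phi_w(j,t)>\gamma$ satisfies
$$P(D_w)\le16/(\gamma\Lambda)^2.\tag{5}$$

*The number of detections.* Call $s$ *spread* if all its indices $t$ lie in $(R,M-R]$, and any two samples in the same block have indices more than $R$ apart. The probability that $S$ is spread tends to one as $M\to\infty$.

Fix a spread $s$ and a block $j$, whose sample indices are $t_1<\dots<t_l$. By homogeneity, $F_j(t)=\mathbb P(W(x_{j,t})=1|s)$ varies by at most $\gamma$ on each of the $l+1$ gaps left by these indices. Choose values $v_0,\dots,v_l$ of $F_j$, one from each gap. Then $\mathbb E[\phi_W(j,t_a)|s]\ge v_{a-1}-v_a-2\gamma$. Since $\phi\le\gamma+\mathbb 1\{\phi>\gamma\}$,
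$$\mathbb P(\phi_W(j,t_a)>\gamma\,|\,s)\ge(v_{a-1}-v_a)_+-3\gamma.$$
If $t\le M/2$ and neither $t$ nor $t+M/2$ is a sample index, then
$$F_j(t)-F_j(t+M/2)\le\sum_{a=1}^l(v_{a-1}-v_a)_++2\gamma.$$
Moreover, by the definition of $P$,
$$k\big(1-2\,\mathbb E[L_P(W)|s]\big)=\sum_{j=1}^k\frac2M\sum_{t\le M/2}\big(F_j(t)-F_j(t+M/2)\big).$$
Combining the last three displays yields
$$\mathbb E\big[\#\{i:Z_i\in D_W\}\,\big|\,s\big]\ge k\big(1-2\,\mathbb E[L_P(W)|s]\big)-(3N+2k)\gamma-\frac{2N}M.$$
Averaging over $s$ loses at most a further $k\,\mathbb P(S\text{ is not spread})$. We obtain (3) by choosing $\gamma$ small, then $R$ large in (5), and then $M$ large. The bound on $\mathsf C_1$ follows from Lemma 1(i) by letting $\xi\to0$ with the algorithm fixed. ∎

### C. Proof of Lemma 2

Let $A\subseteq[N]^r$ be the event in the statement, and let $\eta=|A|/N^r$. Take $Q$ from the product Ramsey theorem for $r$ factors of pairs, $4^r$ colors, and homogeneous sets of size $q+2$.

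Draw independent uniform indices $i_{j,t}\in[N]$ for $j\in[r]$ and $t\in[Q]$, and write $i(a)=(i_{1,a_1},\dots,i_{r,a_r})$. As in Erdős's box argument [25], applying Jensen's inequality in one coordinate at a time gives
$$\mathbb P\big(i(a)\in A\text{ for all }a\in[Q]^r\big)\ge\eta^{Q^r}.$$
Say that a *collision* occurs if $i(a)\in A$ and $i_{j,t}\in D_{\Phi(i(a))}$ for some $a$, $j$, and $t\ne a_j$. Since $i_{j,t}$ is independent of $i(a)$, a collision has probability at most $rQ^{r+1}\Delta/N$. It suffices to show that $\eta^{Q^r}\le rQ^{r+1}\Delta/N$.

Otherwise, there is an outcome with all $i(a)\in A$ and no collision. Put $b^a=\Phi(i(a))$. If $a_j\ne a'_j$, then $i_{j,a'_j}\in D_{b^{a'}}\setminus D_{b^a}$. Thus the $b^a$ are distinct.

Color each pair $(a,a')$ satisfying $a_j<a'_j$ for all $j$ by the $2r$ bits
$$\alpha_j=b^{a'}(i_{j,a_j}),\qquad\beta_j=b^a(i_{j,a'_j}).$$
Pass to homogeneous sets $Q_1,\dots,Q_r$ of size $q+2$, and consider the $a\in\prod_jQ_j$ that avoid their minima and maxima. If $t\in Q_j$ and $t<a_j$, pair $a$ with the tuple that has $t$ in coordinate $j$ and the minima elsewhere. This shows that $b^a(i_{j,t})=\alpha_j$. In the same way, $b^a(i_{j,t})=\beta_j$ for $t>a_j$. By definition, $b^a(i_{j,a_j})=y_j$.

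Suppose that some triple $(\alpha_j,y_j,\beta_j)$ is constant, and take two such tuples $a,a'$ differing only in coordinate $j$. Each of $b^a,b^{a'}$ satisfies the constraints defining the other, so $b^a=b^{a'}$, which is impossible. Hence all the triples are non-constant, and $\mathcal B$ has an $r$-grid of size $q$, a contradiction. ∎

### D. Proof of Lemma 3

For a nonempty definable $G\subseteq\Theta$, write $x\sim_Gx'$ if
$$\dim\{\theta\in G:h_\theta(x)\ne h_\theta(x')\}<\dim G,$$
with $\dim\emptyset=-\infty$. By (F2), this is an equivalence relation, definable uniformly in $G$.

**Step 1: a curve of inequivalent points.** *Fix a definable family $\mathcal G$ and an integer $L$. There is a $q_0$ with the following property. If $G_1,\dots,G_L\in\mathcal G$ and some $q_0$ points are pairwise inequivalent for every $G_a$, then there is a definable $\chi:(0,1)\to\mathcal X$ with $\chi(t)\not\sim_{G_a}\chi(t')$ for all $a$ and all $t\ne t'$.*

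By (F3), there are uniformly definable maps $f_a$ on $\mathcal X$ whose fibers are the classes of $\sim_{G_a}$. We claim that a definable $X\subseteq\mathcal X$ either contains a definable curve on which every $f_a$ is injective, or is covered by finitely many fibers of the maps $f_a$.

We use induction on $e=\dim X$; the case $e=0$ is immediate. Decompose $X$ into cells, and identify each $e$-dimensional cell with an open cell in $\mathbb R^e$. Refine the decomposition so that, on each open cell, every $f_a$ is $C^1$ and its derivative is either identically zero or nowhere zero.

If all the derivatives are nonzero on some open cell, choose a point in it and a direction outside their kernels at that point. Every $f_a$ is injective on a short segment in this direction. Otherwise, each open cell lies in a fiber of some $f_a$, and the induction hypothesis applies to the rest of $X$. This proves the claim.

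All these decompositions are uniform in the parameters of $G_1,\dots,G_L$. Hence, for $X=\mathcal X$, the number of fibers in the second alternative is bounded in terms of $\mathcal G$ and $L$. Any $q_0$ above this bound excludes that alternative.

**Step 2: sweeping a region.** *Let $\dim G=\rho$, and let $\chi$ be a definable curve with pairwise $\sim_G$-inequivalent values on an open interval $T\subseteq(0,1)$. There are an open interval $T'\subseteq T$ and a bit $\sigma$ such that, for every nonempty open interval $O\subseteq T'$, the set*
$$\big\{\theta\in G:\ \exists t\in O\ \ \forall u\in T'\setminus\{t\},\ \ h_\theta(\chi(u))=\mathbb 1\{u<t\}\oplus\sigma\big\}\tag{6}$$
*has dimension $\rho$.* This property passes to open subintervals of $T'$.

Decompose $G\times T$ into cells on which $h_\theta(\chi(u))$ is constant. Above each $\rho$-dimensional base cell $\Gamma$, the cells are the graphs of continuous functions $g_1<\dots<g_l$ and the bands that they delimit. Let $g_0$ and $g_{l+1}$ be the endpoints of $T$. Call $g_i$ a *jump* if its two adjacent bands have different labels.

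Suppose that all jumps, over all such $\Gamma$, are constant functions. By (F2), we can choose $t<t'$ in $T$ such that $[t,t']$ contains no jump value, and all the fibers $g_i^{-1}(t)$ and $g_i^{-1}(t')$ have dimension less than $\rho$. Outside a lower-dimensional subset of $G$, the times $t$ and $t'$ then lie in bands with no jump between them. Thus $\chi(t)\sim_G\chi(t')$, a contradiction.

Hence some jump $g_i$ is non-constant. Since its base cell $\Gamma$ is connected, there is a point at which $g_i$ is not locally constant. By continuity, this point has a connected, relatively open, definable neighborhood $\Gamma'\subseteq\Gamma$ on which
$$\sup g_{i-1}<\inf g_i<\sup g_i<\inf g_{i+1}.$$
Let $T'$ be the interior of $g_i(\Gamma')$, and let $\sigma$ be the label of the band above $g_i$. The set (6) contains $\Gamma'\cap g_i^{-1}(O)$. This is a nonempty relatively open subset of $\Gamma$, so it has dimension $\rho$.

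**Step 3: converting the directions.** Let $r=k+1$. For $0\le l\le r$, let $\mathsf A_l$ be the following statement: for every $q$, some member of $\mathcal Y$ has a fat $r$-grid of size $q$ whose first $l$ directions are thresholds. If the lemma fails, then $\mathsf A_0$ holds. We show that $\mathsf A_{l-1}$ implies $\mathsf A_l$.

Given $q$, choose $Q\ge q$ such that every two-coloring of $[Q]^{r-1}$ has a monochromatic box of side $q$. Let $\mathcal G$ consist of the intersections of members of $\mathcal Y$ with version spaces of $(r-1)Q$ points. Take $q_0$ from Step 1 with $L=Q^{r-1}$.

By $\mathsf A_{l-1}$, there is a grid of size $\max(Q,q_0)$, with its first $l-1$ directions thresholds, that is fat in some $Y\in\mathcal Y$. Restrict all directions other than $l$ to $Q$ indices. For $a\in[Q]^{r-1}$, let $G_a$ be the set of parameters in $Y$ that satisfy (4) in these directions. Then $G_a\in\mathcal G$ and $\dim G_a=\dim Y$.

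Any two points $x_{l,t},x_{l,t'}$ with $t<t'$ are inequivalent for every $G_a$. Indeed, their labels in (4) differ for $a_l=t$ if $y_l\ne\beta_l$, and for $a_l=t'$ otherwise, and the grid is fat. Step 1 therefore provides a curve $\chi$.

Apply Step 2 to the sets $G_a$ one after another, shrinking the interval each time. This gives a common interval $T'$ and bits $\sigma_a$. Choose $t_1<\dots<t_{q+1}$ in $T'$. Taking $O=(t_b,t_{b+1})$ in (6) shows that
$$\big\{\theta\in G_a:\ h_\theta(\chi(t_i))=\mathbb 1\{i\le b\}\oplus\sigma_a\text{ for all }i\in[q]\big\}$$
has dimension $\dim Y$ for every $a$ and every $b\in[q]$. Restrict to a box of side $q$ on which $\sigma_a$ is constant, and use $\chi(t_1),\dots,\chi(t_q)$ as direction $l$. This proves $\mathsf A_l$.

Finally, apply $\mathsf A_r$ with $q=2M+1$. Keep the even-indexed points and the hypotheses whose coordinates $a_j$ are all odd, and reverse each direction with $\alpha_j=0$. The result contains a configuration (2) with $k+1$ blocks. Since $M$ is arbitrary, this contradicts $\mathrm{tr}(\mathcal H)=k$. ∎

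### E. Proof of Lemma 4

Set $Y()=\Theta$. Recursively, let $Y(x_1,\dots,x_l)$ be the boundary, relative to $Y(x_1,\dots,x_{l-1})$, of its subset on which $h_\theta(x_l)=1$. The relative boundary of $A\subseteq Y$ is contained in $(\bar A\setminus A)\cup(\bar B\setminus B)$, where $B=Y\setminus A$. By (F2), the dimension drops at each step, so these sets are empty for $l>p$.

Let $Y^{\le\rho}$ denote the set of points at which $Y$ has local dimension at most $\rho$. It is definable and has dimension at most $\rho$. Let $\mathcal Y$ consist of all the sets $Y(x_1,\dots,x_l)^{\le\rho}$ with $l,\rho\le p$.

Now let $V$ be the version space of at most $n$ points, and let $\rho=\dim V$. Given $\theta\in V$, choose a longest sequence of sample points such that $\theta\in Y=Y(x_1,\dots,x_l)$. By maximality, the label of every sample point is constant on a neighborhood of $\theta$ in $Y$. This neighborhood lies in $V$, so $\theta\in Y^{\le\rho}$. There are at most $\sum_{l\le p}n^l\le(n+1)^p$ such sequences. ∎

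### F. Proof of Proposition 3

Throughout, the constants depend only on $\mathcal H$.

*Risk.* Each pruning step increases the dimension, so $|E|\le pr$. Hence $W$ minimizes the empirical risk on the subsample to within $pr/n$. The indices $J_t$ are distinct with probability at least $1-n^2/N$, and on that event the subsample is i.i.d. from $P$. The VC uniform convergence bound gives
$$\mathbb E[L_P(W)]-\inf_{h\in\mathcal H}L_P(h)\le C_1n^{-1/2}+n^2/N.\tag{7}$$

*An ordered representation.* Fix $S$. For each labeling $b\in\{0,1\}^{[N]}$ of $X_1,\dots,X_N$ realized by $\mathcal H$, let $V_b$ be its version space. Let $v_b\in(0,\infty)$ be the Hausdorff measure of $V_b$ in its own dimension. Draw independent standard exponential variables $e_b$, independently of $J$. Order the labelings by decreasing $\dim V_b$, breaking ties by increasing $e_b/v_b$, and call this order $\prec$.

Let $b^*$ be the first labeling with $b^*(J_t)=\hat y_t$ for all $t\notin E$. The set $V(E)$ is the disjoint union of the $V_b$ that satisfy these constraints. Among those of largest dimension, $b^*$ is selected with probability proportional to $v_b$. Therefore, drawing $W$ uniformly from $V_{b^*}$ implements Step 4 of the algorithm, and
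$$\dim V_{b^*}=\dim V(E).\tag{8}$$

Apply Lemma 1(ii) with $B=(\prec,b^*)$. From now on, condition on $S$ and $\prec$. Then $\pi_i=\pi_i(b^*)$ and $\sum_i\pi_i\le n$. Define $D_b=\{i:\pi_i(b)>n^{-2}\}$, and let $D_b$ be empty if $b$ has probability zero. We have $|D_b|\le n^3$ and
$$\mathbb E\sum_i\pi_i^2=\mathbb E\sum_i\mathbb 1\{i\in J\}\,\pi_i\le\frac1n+\mathbb E\,\#\{t:J_t\in D_{b^*}\}\le\frac1n+k+n\sum_{|K|=r}\mathbb P(\mathcal E_K),\tag{9}$$
where $\mathcal E_K$ is the event that $J_t\in D_{b^*}$ for every $t\in K$.

*Bounding $\mathbb P(\mathcal E_K)$.* Fix $K$ and condition also on $(J_t)_{t\notin K}$. The remaining tuple $J_K$ is uniform on $[N]^r$.

The set $V'=V(E\cup K)$ may depend on $J_K$. However, it is the version space of a realizable labeling of the fixed points, with at most $pr$ of them omitted. By the Sauer–Shelah lemma, it belongs to a fixed list of at most $(n+1)^{d+pr}$ sets. For each set in this list, fix a cover from Lemma 4.

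By the stopping rule and (8), $\dim V'=\dim V(E)=\dim V_{b^*}$. Since $V_{b^*}\subseteq V'$, some member $Y$ of the cover of $V'$ satisfies $\dim(V_{b^*}\cap Y)=\dim V'=\dim Y$. Thus $b^*$ belongs to
$$\mathcal B(V',Y)=\{b:\ V_b\subseteq V',\ \dim(V_b\cap Y)=\dim Y\}.$$
Let $y=(b^*(J_t))_{t\in K}$. Any $b\in\mathcal B(V',Y)$ that takes the values $y$ on $J_K$ agrees with all the retained labels. This holds outside $K$ because $V_b\subseteq V'$, and inside $K$ because $b$ agrees there with $b^*$. Consequently, $b^*$ is the first member of $\mathcal B(V',Y)$ with the values $y$ on $J_K$.

It follows that $\mathcal E_K$ is contained in the union of the events of Lemma 2 over at most $2^r(n+1)^{d+pr+p}$ fixed triples $(V',Y,y)$. A grid in $\mathcal B(V',Y)$ gives a grid of $\mathcal H$ that is fat in $Y$. By Lemma 3, there is a $q$, depending only on $\mathcal H$, such that none of these classes has an $r$-grid of size $q$. Hence
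$$\mathbb P(\mathcal E_K)\le C_2(n+1)^{d+pr+p}(n^3/N)^{c_2}.$$

Substituting in (9) gives $I_4\le k+1/n+C_3n^{A}N^{-c_2}$ for some constant $A$. Together with (7), this proves the proposition for $n=\max(r,\lceil N^{\nu}\rceil)$ with $\nu=\min\{1/3,\,c_2/(2A)\}$. ∎

### G. Proof of Proposition 2

Let $r=\mathrm{gr}(\mathcal H)+1$, and choose $q\ge2$ such that $\mathcal H$ has no $r$-grid of size $q$. Enumerate $\mathcal H$, carry out Steps 1 and 2 of Section IV-A, and output the first hypothesis with labels $\hat y$. The risk bound (7) still holds.

Given $S$, order its realizable labelings by the first hypothesis that realizes each one. Then $W$ is determined by $S$ and the first labeling $b^*$ that agrees with $\hat y$. Thus (9) holds with $\mathrm{gr}(\mathcal H)$ in place of $k$.

Given $(J_t)_{t\notin K}$, there are at most $2^r(n+1)^d$ possible values of $\hat y$. For each one, apply Lemma 2 to the labelings that agree with it outside $K$. This gives $\mathbb P(\mathcal E_K)\le C(n+1)^d(n^3/N)^c$. The excess risk and the amount by which $I_4$ exceeds $\mathrm{gr}(\mathcal H)$ can therefore be made arbitrarily small, uniformly in $P$. Mixing with a random constant classifier, as in the proof of Theorem 1, completes the proof. ∎

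### H. Proof of Corollary 1

A configuration (2) has $M^k$ labelings on $kM$ points, so (F5) gives $k\le\dim\Theta$. For the first four classes, normalize each coefficient vector to unit length and add finitely many parameters for the constant classifiers. The resulting parameter sets have the dimensions listed in the table.

For the lower bounds, let $h_\theta(x)=\mathbb 1\{f(\theta,x)\ge0\}$ with unnormalized parameters. Suppose that $f$ is $C^1$ near zeros $(\theta_0,x_1),\dots,(\theta_0,x_k)$, that $v_j=-\nabla_xf(\theta_0,x_j)\ne0$, and that the vectors $\nabla_\theta f(\theta_0,x_j)$ are linearly independent. The implicit function theorem gives $\theta(t)$ near $\theta_0$ with $f(\theta(t),x_j+t_jv_j)=0$ for all $j$ and all small $t\in\mathbb R^k$. Since $f$ is locally strictly decreasing along $v_j$,
$$h_{\theta(t)}(x_j+uv_j)=\mathbb 1\{u\le t_j\}$$
for all small $t$ and $u$. Hence $\mathrm{tr}(\mathcal H)\ge k$. We apply this as follows.

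- For halfspaces, take $m$ affinely independent points on a hyperplane. For sparse halfspaces, do the same within $s$ fixed coordinates.
- For intersections, take a polyhedron with $s$ facets and $m$ affinely independent points in the relative interior of each facet. Here $f$ is the minimum of $s$ affine functions.
- For polynomial thresholds, take $f(\theta_0,\cdot)$ to be the product of the affine functions defining $D$ distinct parallel hyperplanes. Every polynomial of degree at most $D$ that vanishes on these hyperplanes is a scalar multiple of this product. The vectors $\nabla_\theta f$ on its zero set therefore span a space of dimension $\binom{m+D}{D}-1$.

Finally, suppose that polynomials $f_a$ of degree at most $D$ satisfy $f_a(x_t)=0$ exactly when $t\le a$, for $a,t\in[M]$. The matrix $(f_a(x_{t+1}))_{a,t<M}$ is triangular with nonzero diagonal, so $M-1\le\binom{m+D}{D}$. Thus zero sets have threshold rank 0. Theorem 1 gives the stated values. ∎
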